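\documentclass[12pt]{article}
\usepackage{times}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\MAX}{\textnormal{\textsc{max}}}
\newcommand{\err}{\textnormal{err}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dif}{\,\textnormal{d}}

\title{The Optimal Error of Replacing Max Pooling by Smaller Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matoba, Dimitriadis and Fleuret studied how well the maximum of $d$ values is approximated by linear combinations of maxes over smaller pools, and bounded the error for three choices of pools. We determine the tradeoff between the error, the number of pools $N$, and their size $r$. When $r/d$ is bounded away from one and $d/r\ll\log N\ll r$, the least uniform error on the unit cube is $N^{-\Theta(r/d)}$. Ordinary subpool maxes attain this rate. The lower bound holds even if each pool is replaced by an arbitrary continuous function of $r$ arbitrary linear forms, with no bound on any weight.

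It follows that removing $j$ layers from the tree of pairwise maxes costs width $\epsilon^{-\Theta(2^j)}$ at error $\epsilon$, and that polynomially many pools of size $o(d/\log d)$ do asymptotically no better than a constant. We also determine the corresponding $L_2$ tradeoff, and prove that exponentially small error requires exponentially many subpool maxes even when $r=d-1$.
\end{abstract}

\section{Introduction}

Many image classifiers replace max pooling by learned linear maps and simpler nonlinearities (\cite{Springenberg}). To measure what is lost, \cite{Matoba22} approximated the maximum of $d$ values by affine combinations of maxes over proper subsets of those values. Their main theorem treats three cases. The $d$ subpools of size $d-1$ give a uniform error of $1/(2d-1)$, an intercept lowers this to $1/(2d)$, and all proper subpools together give at most $2^{-d}$. They interpret this as saying that exponentially small error has an exponential cost (see also \cite{Matoba23}). However, their estimators use every subpool of a given size or none of them, and they allow no learned weights in front of the pools. A sparse choice of subpools, or a good choice of weights, might be far cheaper.

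In this paper, we optimize over both. We allow any $N$ terms, each of them any continuous function of any $r$ linear forms in the input. We show that error $\epsilon$ requires
\[
N=(1/\epsilon)^{\Theta(d/r)},
\]
and that this many subpool maxes suffice. The result holds for all $\epsilon$ below a constant, and for all $r$ from a constant multiple of $\sqrt{d\log(1/\epsilon)}$ up to any fixed fraction of $d$. Up to a constant, the lower end of this range is where subpool maxes stop being able to reach error $\epsilon$ in any number.

Thus learned weights, other activations and further processing inside a pool can improve only the constant in the exponent. The main difficulty is the lower bound. The terms can be arbitrarily large and nearly cancel, and each of them can depend on all $d$ coordinates, so we can neither bound them one at a time nor simplify them by fixing coordinates.

\subsection{Notation}

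We write $[d]=\{1,\dots,d\}$ and $\MAX(x)=\max_i x_i$. For nonempty $R\subseteq[d]$, the \emph{subpool max} $s(x;R)=\max_{i\in R}x_i$ has \emph{order} $|R|$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ of a function are taken over $[0,1]^d$ with Lebesgue measure, and $\err(\mathcal F)=\inf_{f\in\mathcal F}\|f-\MAX\|_\infty$. The Frobenius norm is $\|\cdot\|_F$, and $\chi[P]$ is the indicator of a statement $P$. For a vector $v$ and a set $S$, put $v_S=\prod_{i\in S}v_i$, and similarly $\partial_S=\prod_{i\in S}\partial/\partial x_i$. Adding a scalar to a vector adds it to every coordinate. Logarithms are natural unless a base is shown.

\section{The cost of replacing a max pool}

\subsection{Computing and approximating max with networks}

A tree of pairwise maxes computes $\MAX$ in $\lceil\log_2d\rceil$ layers. \cite{Brunck} showed that two hidden ReLU layers suffice if width and fan-in are unrestricted, and \cite{Safran26} showed that exact computation at any fixed depth needs superlinear width. \cite{Hertrich} proved that $\MAX$ is not a linear combination of maxes of $d-1$ affine functions. These results concern exact representation.

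For approximation, \cite{SRV} proved that one hidden layer needs width $\Omega(d^\ell)$ to reach mean squared error $d^{-\Theta(\ell)}$, and that two hidden layers need width $\Omega(d^2)$ at inverse polynomial error. Both bounds assume exponentially bounded weights. Sums of functions of several linear forms were studied by \cite{Geuchen}, who found the optimal rates for Sobolev classes in fixed dimension. We consider a single target, with the dimension and the number of forms both large.

\subsection{The Boolean analogue}
\label{sec:boolean}

On $\{0,1\}^d$, $\MAX$ is the OR function, and a subpool max of order $r$ is a polynomial of degree $r$. \cite{BCWZ} showed that, for $2^{-d}\le\epsilon\le1/3$, the least degree of a polynomial within $\epsilon$ of OR (or AND) on $\{0,1\}^d$ is $\Theta(\sqrt{d\log(1/\epsilon)})$. Subpools of smaller order therefore cannot reach error $\epsilon$.

The exponent $d/r$ is known from weight--degree tradeoffs. If bounded functions of $r$ coordinates combine to approximate OR within a constant, then their coefficients have total magnitude roughly $2^{\Omega(d/r)}$ (\cite{STT,BW,BMTW,HV}). Our upper bound adapts constructions from that literature. Those lower bounds do not apply to our problem, since they measure the size of the coefficients and concern functions of few coordinates. Indeed, on $\{0,1\}^d$ OR is exactly a function of one linear form, so any proof of our lower bound must use other points of the cube.

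\section{A wider family of approximations to the max function}

\subsection{Units}

\begin{definition}
A \emph{unit of order $r$} on $\bbR^d$ is a function $x\mapsto g(Wx)$, where $W\in\bbR^{r\times d}$ and $g:\bbR^r\to\bbR$ is continuous. For $N\ge1$, let $\calU_d(r,N)$ be the set of sums of $N$ such units. Let $\calS_d(r,N)\subseteq\calU_d(r,N)$ be the set of functions $\beta_0+\sum_{j=1}^N\beta_j s(x;R_j)$ with all $|R_j|\le r$. We write $N_\calU(d,r,\epsilon)$ and $N_\calS(d,r,\epsilon)$ for the least $N$ at which the respective class contains an $f$ with $\|f-\MAX\|_\infty\le\epsilon$.
\end{definition}

Every estimator of \cite{Matoba22} lies in some $\calS_d(r,N)$. A maxout neuron with $r$ pieces (\cite{Goodfellow}) is a unit of order $r$, and so is a network of any depth whose first layer has width $r$. The order and number of units are preserved by affine changes of the input and output, and by fixing input coordinates.

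To handle cancellation between units, we attach to each function a matrix whose rank is controlled by the number of units and whose norm is controlled by their sum. Let $Z_1,\dots,Z_n$ be independent with density $\varphi(z)=\cos^2(\pi z/2)$ on $[-1,1]$, and put $\rho_i=-\varphi'(Z_i)/\varphi(Z_i)$. Then $\E\rho_i=0$ and $\E\rho_i^2=\pi^2$. Let $(X_i,h_i)$, $i\in[n]$, be independent and identically distributed pairs of bounded random variables, independent of $Z$, with $\E h_i=0$. For continuous $f:\bbR^n\to\bbR$ and $0\le m\le n$, define
\[
A_m(f)_{S,T}=\E\big[f(X+Z)\,\rho_S\,h_T\big],\qquad S,T\subseteq[n],\quad |S|=|T|=m .
\]
Extended by zero, $\varphi$ is continuously differentiable. So $F(x)=\E f(x+Z)$ has the continuous mixed derivatives $\partial_SF(x)=\E[f(x+Z)\rho_S]$, and
\begin{equation}
\label{eqn:derivative}
A_m(f)_{S,T}=\E\big[\partial_SF(X)\,h_T\big].
\end{equation}

\begin{lemma}
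\label{lem:matrix}
For every continuous $f$, $\|A_m(f)\|_F^2\le(\pi^2\,\E h_1^2)^m\,\E f(X+Z)^2$. If $f\in\calU_n(r,N)$, then $\rank A_m(f)\le N\binom{r+m-1}{m}$.
\end{lemma}

\begin{proof}
The variables $\rho_Sh_T$ are pairwise orthogonal, each with second moment $(\pi^2\E h_1^2)^m$. The first claim is therefore Bessel's inequality.

By linearity it suffices to prove the second claim for one unit $g(Wx)$. If $g$ is a polynomial, then $F(x)=G(Wx)$ for a polynomial $G$. By the chain rule, each $\partial_SF$ is a linear combination, with constant coefficients, of the $\binom{r+m-1}{m}$ functions $(\partial^\alpha G)(Wx)$ with $|\alpha|=m$. By \eqref{eqn:derivative}, the rows of $A_m(f)$ span a space of at most that dimension. A continuous $g$ is a uniform limit of polynomials on the bounded range of $W(X+Z)$. The corresponding matrices converge by the first claim, and the rank bound passes to the limit.
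\end{proof}

Counting independent partial derivatives is a standard method in algebraic complexity (\cite{NW}). The closest use in approximation that we know is by \cite{ZhuRen}. For a different target, they integrate a sum of ridge functions against derivatives of a test function, obtain a matrix of low rank, and bound its trace through its Frobenius norm. Passing from such traces to a univariate polynomial is in the spirit of \cite{Razborov}.

\subsection{Matching approximation bounds}

We can now state the main theorem.

\begin{theorem}
\label{thm:main}
There are absolute constants $c>0$ and $C\ge1$ with the following property. Let $0<\gamma<1$ and $1\le r\le(1-\gamma)d$, and write $L=\log(1/\epsilon)$. Then
\begin{align}
\label{eqn:lower}
\log N_\calU(d,r,\epsilon)&\ge c\gamma^2\min\Big\{\frac{dL}{r},\sqrt{dL}\Big\}
&&\text{if } 50/\gamma^2\le L\le d,\\
\label{eqn:upper}
\log N_\calS(d,r,\epsilon)&\le C\,\frac{dL}{r}
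&&\text{if } L\ge2\text{ and } r\ge C\sqrt{dL}.
\end{align}
Consequently there is $K=K(\gamma)$ such that, whenever $Kd/r\le\log N\le r/K$,
\begin{equation}
\label{eqn:error}
N^{-Kr/d}\le\err(\calU_d(r,N))\le\err(\calS_d(r,N))\le N^{-r/(Cd)}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
For \eqref{eqn:lower}, start from a low background, give each coordinate a random spike with probability $q$, and add a little noise. The expected value of an approximation is a polynomial $p(q)$. Since the max reacts to a single spike, $p$ changes sharply near $q=0$. The $m$th Taylor coefficient of $p$ at any $q\in(0,1]$ is the trace of a matrix $A_m$. Summing the bounds of Lemma~\ref{lem:matrix} over $m$ gives
\[
|p(q+w)|\le3\sqrt N\,e^{O(r|w|^2/q)}
\]
for complex $w$ up to a constant multiple of $\sqrt q$. By the three lines theorem, such slow growth is compatible with a sharp change only if $N$ is large. This argument loses an additive term of order $L$, which we recover from a direct bound on the rank of $A_m$.

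For \eqref{eqn:upper}, we apply a low degree approximation of AND to blocks of coordinates, keep a random sample of its monomials, and integrate over level sets. The full proof is in Appendix~\ref{sec:proofs}.
\end{proof}

The sparse choice of subpools matters. At $r=d/2$ and a small constant error, a number of subpools independent of $d$ suffices, while the full family of that order has $\binom d{d/2}$ members. Some gap between $r$ and $d$ is needed for general units, because $\MAX(x)=x_d+\max_i(x_i-x_d)$ is a sum of two units of order $d-1$.

A large uniform error could be confined to a small set. The next theorem, proved in Appendix~\ref{sec:L2}, gives the tradeoff for the average error.

\begin{theorem}
\label{thm:L2}
Let $m$ be even with $2\le m\le d/4$.
\begin{enumerate}
\item If $N\le\frac14\big(d/(r+m)\big)^m$, then every $f\in\calU_d(r,N)$ has $\|f-\MAX\|_2\ge65^{-m}/(7d)$.
\item If $m\le r\le d$, then some $f\in\calU_d(r,N)$ with $N\le(9d/r)^m$ has $\|f-\MAX\|_2\le2e^{-m/16}/d$.
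\end{enumerate}
\end{theorem}

The factor $1/d$ is the scale of the standard deviation of $\MAX$. Suppose that $r\le(1-\gamma)d$, and that $L$ lies between a large constant and a small multiple of $r$, both depending on $\gamma$. Taking $m$ proportional to $L$ shows that the least number of units giving $L_2$ error $e^{-L}/d$ is $\exp(\Theta_\gamma(L\log(d/r)))$. So passing from the worst case to the average replaces $d/r$ in the exponent by its logarithm.

\section{The complexity of $\calS_d(d-1,N)$}

We now return to subpool maxes and allow every proper subpool. The estimator of \cite{Matoba22} with error $2^{-d}$ has about $2^d$ terms. Their complexity theorem counts the terms needed to evaluate that particular estimator. The following bound applies to all estimators.

\begin{theorem}
\label{thm:proper}
There is an absolute constant $c>0$ such that, if $L>0$ and some $f\in\calS_d(d-1,N)$ has $\|f-\MAX\|_\infty\le e^{-L}$, then $L\le d\log2$ and
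\[
\log(N+1)\ge\frac{cL}{\log(2d/L)}.
\]
On the other hand, for $d=2^k-1$ there is $N=2^{k^2/4+O(k)}$ with $\err(\calS_d(d-1,N))\le2^{-k(k-1)/2}=N^{-2+o(1)}$.
\end{theorem}

For each fixed $\alpha>0$, error $2^{-\alpha d}$ thus requires $2^{\Omega(d)}$ subpool maxes, however they are chosen and weighted. The second assertion shows that the rate $1/N$ of the full estimator is not the best possible as a function of $N$.

\section{Analysis}

In this section we draw two consequences for architectures.

\subsection{Depth}

Call a network \emph{pairwise of depth $k$} if it consists of an arbitrary linear layer, then $k$ layers in which each neuron is a continuous function of at most two values from earlier layers, and then an affine readout. Its \emph{readout width} is the number of values that the readout uses. For $d$ a power of two, the tree of pairwise maxes has depth $\log_2d$ and readout width one.

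\begin{corollary}
Let $d$ be a power of two, let $j\ge1$ be an integer, and let $200\le\log(1/\epsilon)\le d/(C^24^j)$, with $C$ as in Theorem~\ref{thm:main}. The least readout width of a pairwise network of depth $\log_2d-j$ with uniform error at most $\epsilon$ is $\epsilon^{-\Theta(2^j)}$.
\end{corollary}

\begin{proof}
Each value in such a network is a unit of order $r=d/2^j$. Conversely, each subpool max of order at most $r$ can be computed at this depth. Apply Theorem~\ref{thm:main} with $\gamma=1/2$.
\end{proof}

\subsection{Polynomial budgets}

The constant $1/2$ has error $1/2$. Any fixed improvement on it already has the cost found in Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:half}
For each $\epsilon\in(0,1/2)$ there are $c_\epsilon,C_\epsilon>0$ such that $\log N_\calU(d,r,\epsilon)\ge c_\epsilon\min\{d/r,\sqrt d\}-C_\epsilon$ for all $d$ and $r$.
\end{theorem}

The threshold order for polynomial size is therefore $d/\log d$. If $N$ is polynomial in $d$ and $r=o(d/\log d)$, then $\err(\calU_d(r,N))\to1/2$. If $r=\Omega(d/\log d)$, then by \eqref{eqn:upper} polynomially many subpool maxes reach any fixed error.

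\section{Conclusion}

We have shown that $N$ pools of order $r$ approximate a max pool of order $d$ with optimal error $N^{-\Theta(r/d)}$ in the range of Theorem~\ref{thm:main}, and that arbitrary weights and nonlinearities do not change this rate. Three gaps remain. The constants in the exponents do not match. For $r$ below order $\sqrt{d\log(1/\epsilon)}$ we give only a lower bound. For $r=d-1$ our lower bound is restricted to subpool maxes, and it loses a logarithmic factor unless the error is exponentially small.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{The test distribution}
\label{sec:test}

Fix $J\ge3$. The \emph{spike} $Y$ is uniform on $[0,J]$ with probability $3/(J+3)$, and uniform on $[-3,0]$ otherwise, so that $\E Y=0$. Put $\tau(v)=J-v$ for $v>0$ and $\tau(v)=-(3+v)$ for $v\le0$. Integration by parts on each of the two intervals gives
\begin{equation}
\label{eqn:parts}
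\E[\psi'(Y)\tau(Y)]=\E\psi(Y)-\psi(0)\qquad\text{for all }\psi\in C^1(\bbR).
\end{equation}
Taking $\psi(v)=v$ gives $\E\tau(Y)=0$. Also
\[
\E\tau(Y)^2=\frac{3}{J+3}\cdot\frac{J^2}3+\frac J{J+3}\cdot3=J.
\]

Let $q\in(0,1]$, and let $\nu$ be a \emph{background} law with bounded support in $(-\infty,0]$. With probability $q$ let $(X_i,h_i)=(Y,\tau(Y)/q)$, using a fresh copy of $Y$. Otherwise draw $X_i$ from $\nu$ and let $h_i=0$. Then $\E h_i=0$ and
\begin{equation}
\label{eqn:variance}
\pi^2\,\E h_i^2=\pi^2J/q\le10J/q.
\end{equation}
When $J=3$ the spike is uniform on $[-3,3]$, and
\begin{equation}
\label{eqn:beta}
\beta(t):=\Pr[Y+Z_1>t]=\frac{3-t}6\in\Big[\frac16,\frac13\Big]\qquad\text{for }1\le t\le2.
\end{equation}

\subsection{A bound from one matrix}

\begin{lemma}
\label{lem:direct}
Let $m$ be even with $2\le m\le d/4$, and let $f\in\calU_d(r,N)$ with $N\le\frac14(d/(r+m))^m$. For $J=3$, $q=m/d$ and any background $\nu$,
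\[
\big(\E\,(f-\MAX)(X+Z)^2\big)^{1/2}\ge\tfrac12\,55^{-m}.
\]
In particular, $\|f-\MAX\|_\infty\ge55^{-m}/16$.
\end{lemma}

\begin{proof}
Put $D=\binom dm$. The hypothesis forces $r+m<d$, so $D/\binom{r+m-1}m\ge(d/(r+m))^m$. By Lemma~\ref{lem:matrix}, $\rank A_m(f)\le D/4$.

We next compute $A_m(\MAX)$. Choose $t_-\le-4$ such that $X+Z\in[t_-,4]^d$. On this cube
\[
\MAX(x)=4-\int_{t_-}^4\prod_{i=1}^d\chi[x_i\le t]\dif t,
\]
and $A_m$ vanishes on constants. For fixed $t$ let $\xi=\chi[X_1+Z_1\le t]$, and put
\[
a=\E\xi,\qquad u=\E[\xi\rho_1h_1]\,\E\xi,\qquad v=\E[\xi\rho_1]\,\E[\xi h_1].
\]
If $|S\cap T|=j$, independence gives
\[
\E\Big[\prod_{i=1}^d\chi[X_i+Z_i\le t]\;\rho_Sh_T\Big]
=a^{d-2m}u^jv^{m-j}
=a^{d-2m}\sum_{k=0}^m\binom jk(u-v)^kv^{m-k}.
\]
The matrix with entries $\binom{|S\cap T|}k=\sum_{|R|=k}\chi[R\subseteq S]\chi[R\subseteq T]$ has rank at most $\binom dk$. For $k=m$ it is the identity $I$. Hence
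\[
A_m(\MAX)=-\lambda I+B,\qquad
\lambda=\int_{t_-}^4a^{d-2m}(u-v)^m\dif t,\qquad
\rank B\le\sum_{k<m}\binom dk\le\frac D2.
\]
The last inequality holds because $\binom d{k-1}\le\frac13\binom dk$ for $k\le d/4$.

Since $m$ is even, the integrand in $\lambda$ is nonnegative, and we may bound $\lambda$ below using only $t\in[1,2]$. For such $t$, the function $G(z)=\Pr[z+Z_1\le t]$ is continuously differentiable, nonincreasing, and equal to one for $z\le0$. Also $\E[\chi[z+Z_1\le t]\rho_1]=-\varphi(t-z)=G'(z)$. By \eqref{eqn:parts} and \eqref{eqn:beta},
\begin{align*}
a&=1-q\beta(t), & \E[\xi\rho_1h_1]&=\E[G'(Y)\tau(Y)]=-\beta(t),\\
\E[\xi\rho_1]&=\E G'(X_1)\le0, & \E[\xi h_1]&=-\E[(1-G(Y))\tau(Y)]\le0.
\end{align*}
Thus $v\ge0$ and $u=-\beta(t)a$, so $|u-v|\ge a/6$. It follows that
\[
\lambda\ge6^{-m}(1-q/3)^d\ge6^{-m}e^{-m/2}.
\]

The kernels of $A_m(f)$ and $B$ meet in dimension at least $D/4$, and there $A_m(f-\MAX)$ acts as $\lambda I$. By Lemma~\ref{lem:matrix} and \eqref{eqn:variance},
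\[
\lambda^2D/4\le\|A_m(f-\MAX)\|_F^2\le(30/q)^m\,\E\,(f-\MAX)(X+Z)^2.
\]
As $D\ge q^{-m}$ and $36e\cdot30<55^2$, the first claim follows. For the second, take $\nu$ to be the point mass $\delta_0$, so that $X+Z\in[-4,4]^d$, and apply the first claim to $x\mapsto8f((x+4)/8)-4$.
\end{proof}

\subsection{A bound from all of the traces}

In this subsection $\nu=\delta_0$. For continuous $f:\bbR^n\to\bbR$ let $p_f(q)=\E f(X+Z)$. Each $X_i$ has law $\delta_0+q(\operatorname{law}(Y)-\delta_0)$. So $p_f$ is a polynomial in $q$, which we extend to the complex plane, and $p_f(0)=\E f(Z)$.

\begin{lemma}
\label{lem:analytic}
Let $f\in\calU_n(r,N)$ satisfy $|f|\le2$ on $[-4,J+1]^n$. Let $0<q_0\le1/2$, $0<\eta\le1$ and $\Lambda>0$. If $|p_f|\le\eta$ on $[q_0,1]$ and $|p_f(0)|\ge\eta e^\Lambda$, then
\[
\log N\ge\frac1{880J}\min\Big\{\frac{\Lambda^2}{rq_0},\frac\Lambda{\sqrt{q_0}}\Big\}-2\log\frac3\eta.
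\]
\end{lemma}

\begin{proof}
Write $p=p_f$ and $\kappa=10J$.

\emph{Taylor coefficients.} Fix $q\in(0,1]$ and expand the product measure that defines $p(q+w)$. The coefficient of $w^m$ is a sum over sets $S$ of size $m$. The term for $S$ integrates $F(x)=\E f(x+Z)$ against $\operatorname{law}(Y)-\delta_0$ in each coordinate of $S$, and against the law of $X_i$ in the others. Applying \eqref{eqn:parts} in each coordinate of $S$ shows that this term equals $\E[\partial_SF(X)h_S]$. By \eqref{eqn:derivative},
\[
p(q+w)=\sum_{m=0}^nw^m\tr A_m(f).
\]
Every square matrix satisfies $|\tr A|\le\sqrt{\rank A}\,\|A\|_F$. So Lemma~\ref{lem:matrix} and \eqref{eqn:variance} give
\[
|\tr A_m(f)|\le2\sqrt N\binom{r+m-1}m^{1/2}(\kappa/q)^{m/2}.
\]
Suppose that $|w|^2/q\le1/(4\kappa)$. By Cauchy--Schwarz with weights $2^{-m}$ and the negative binomial series,
\begin{equation}
\label{eqn:growth}
\begin{aligned}
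|p(q+w)|&\le2\sqrt{2N}\,\Big(\sum_{m\ge0}\binom{r+m-1}m\big(2\kappa|w|^2/q\big)^m\Big)^{1/2}\\
&=2\sqrt{2N}\,\big(1-2\kappa|w|^2/q\big)^{-r/2}
\le3\sqrt N\exp\big(2\kappa r|w|^2/q\big).
\end{aligned}
\end{equation}

\emph{Growth in a strip.} Put $z(\zeta)=q_0+(1-q_0)\sin^2\zeta$ and $P(\zeta)=p(z(\zeta))$. The function $P$ is entire and $\pi$-periodic, hence bounded on horizontal strips. On the real axis $|P|\le\eta$.

Let $\zeta=\theta+iy$ with $0<y\le1/(7\sqrt\kappa)$, and put $\sigma=\sinh y\le1.001y$. We expand $p$ around $q=\max\{z(\theta),\sigma^2\}\in(0,1]$, which satisfies $q\ge\sin^2\theta$. Since $\sin^2\zeta-\sin^2\theta=\sin(iy)\sin(2\theta+iy)$,
\[
|z(\zeta)-z(\theta)|\le\sigma\sqrt{\sin^22\theta+\sigma^2}\le\sigma\sqrt{5q},
\qquad |z(\theta)-q|\le\sigma^2\le\sigma\sqrt q.
\]
So $w=z(\zeta)-q$ has $|w|^2/q\le(1+\sqrt5)^2\sigma^2\le11y^2\le1/(4\kappa)$. By \eqref{eqn:growth},
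\[
|P(\theta+iy)|\le3\sqrt N\,e^{22\kappa ry^2}\qquad\text{for all real }\theta.
\]

\emph{Extrapolation to zero.} Define $y_0>0$ by $\sinh^2y_0=q_0/(1-q_0)$. Then $P(iy_0)=p(0)$ and $y_0\le\sqrt{2q_0}$. If $y\ge y_0$, Hadamard's three lines theorem for $P/\eta$ gives
\[
\Lambda\le\frac{y_0}y\log\frac{3\sqrt N\,e^{22\kappa ry^2}}\eta.
\]
With $H=\Lambda/\sqrt{2q_0}$, this implies
\begin{equation}
\label{eqn:threelines}
yH\le\tfrac12\log N+22\kappa ry^2+\log(3/\eta).
\end{equation}
If $y<y_0$, then \eqref{eqn:threelines} also holds, because $|p(0)|\le2$ gives $yH\le\Lambda\le\log(2/\eta)$.

Now take $y=\min\{H/(44\kappa r),\,1/(7\sqrt\kappa)\}$. Then $22\kappa ry^2\le yH/2$, so $\log N\ge yH-2\log(3/\eta)$. Substituting for $y$, $H$ and $\kappa$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of \eqref{eqn:lower}]
Let $f\in\calU_d(r,N)$ have error at most $\epsilon=e^{-L}$. Note that $d\ge L\ge50$.

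Let $m$ be the largest even integer not exceeding $\gamma L/5$. Since $\gamma L/5\ge10$, we have $m\ge4\gamma L/25$. Also $m\le d/4$, $r+m\le(1-4\gamma/5)d$, and $55^{-m}/16>\epsilon$. Lemma~\ref{lem:direct} therefore forces $N>\frac14e^{4\gamma m/5}$. Using $\gamma^2L\ge50$,
\begin{equation}
\label{eqn:step1}
\log N\ge\tfrac{16}{125}\gamma^2L-\log4\ge\gamma^2L/10.
\end{equation}

Next put $\tilde f(x)=8f((x+4)/8)-4$ and $n=d-1$. For $x\in\bbR^n$ let $f_1(x)=\tilde f(x,2)-\tilde f(x,1)$. The two restrictions of a unit depend on the same $r$ linear forms, so $f_1\in\calU_n(r,N)$. On $[-4,4]^n$, $f_1$ is within $16\epsilon$ of
\[
\MAX(x,2)-\MAX(x,1)=\int_1^2\prod_{i=1}^n\chi[x_i\le t]\dif t.
\]
In particular $|f_1|\le2$ there. With $J=3$, it follows that
\[
\Big|p_{f_1}(q)-\int_1^2(1-q\beta(t))^n\dif t\Big|\le16\epsilon\qquad\text{for }0\le q\le1.
\]
Thus $p_{f_1}(0)\ge1/2$. Put $q_0=L/(2d)$. For $q\in[q_0,1]$, \eqref{eqn:beta} gives
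\[
|p_{f_1}(q)|\le16\epsilon+e^{-q_0n/6}\le2e^{-L/13}=:\eta.
\]
Since $L\ge50$, Lemma~\ref{lem:analytic} applies with $\Lambda=L/26$, and $2\log(3/\eta)\le L$. For an absolute $c_1>0$ we obtain
\[
\log N\ge c_1\min\{dL/r,\sqrt{dL}\}-L.
\]
Adding $10/\gamma^2$ times \eqref{eqn:step1} cancels the last term. This proves \eqref{eqn:lower} with $c=c_1/11$.
\end{proof}

\begin{proof}[Proof of \eqref{eqn:upper}]
The use of blocks follows \cite{STT} and \cite{CTUW}, and the sampling of monomials follows \cite{BS}.

By the theorem of \cite{BCWZ} quoted in Section~\ref{sec:boolean}, there is an absolute $C_0\ge1$ such that, for all $M\ge1$ and $L\ge2$, some multilinear polynomial $Q$ of degree $k\le C_0\sqrt{ML}$ satisfies
\[
|Q(b)-b_1\cdots b_M|\le\epsilon/2\qquad\text{for all }b\in\{0,1\}^M.
\]
(If $\epsilon/2<2^{-M}$, take the product itself.) Averaging over permutations, we may assume that
\[
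Q(b)=\sum_{j=0}^k\alpha_j\binom Mj^{-1}\sum_{|S|=j}b_S.
\]
The mean of $Q$ on independent Bernoulli$(z)$ inputs is $\sum_j\alpha_jz^j$, so this polynomial is bounded by $2$ on $[0,1]$. By Bernstein's growth inequality, a polynomial of degree $k$ bounded by one on $[-1,1]$ has modulus at most $(|w|+\sqrt{|w|^2+1})^k$ at a complex point $w$. Taking $w=2z-1$ bounds $\sum_j\alpha_jz^j$ by $2\cdot7^k$ on the unit circle. Cauchy's estimates then give
\[
V:=\sum_j|\alpha_j|\le2(k+1)7^k.
\]

Choose $j$ with probability $|\alpha_j|/V$, and then a uniform set $S$ of size $j$. The random monomial $V\operatorname{sign}(\alpha_j)b_S$ has mean $Q(b)$. Let $\widetilde Q$ be the average of $N=\lceil8V^2(M+1)/\epsilon^2\rceil$ independent copies. By Hoeffding's inequality and a union bound, the probability that $|\widetilde Q-Q|>\epsilon/2$ somewhere on $\{0,1\}^M$ is at most $2^{M+1}e^{-(M+1)}<1$. Fix an outcome in which this does not happen.

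Take $M=\lceil4C_0^2d^2L/r^2\rceil$, which is at most $d$ when $r\ge2C_0\sqrt{dL}$. Partition $[d]$ into nonempty blocks $B_1,\dots,B_M$ of size at most $2d/M$. For $x\in[0,1]^d$ let $b_i(t)=\chi[s(x;B_i)\le t]$, and set
\[
f(x)=1-\int_0^1\widetilde Q(b(t))\dif t.
\]
For nonempty $S$ we have $\int_0^1b_S(t)\dif t=1-s(x;\bigcup_{i\in S}B_i)$. The case $S=[M]$ shows that $\|f-\MAX\|_\infty\le\epsilon$. The same identity shows that $f$ is an affine combination of at most $N$ subpool maxes, each of order at most $2dk/M\le2C_0d\sqrt{L/M}\le r$.

Finally, $M\le8C_0^2d^2L/r^2$, so $k\le3C_0^2dL/r$. Hence $\log N=O(k+\log M+L)=O(dL/r)$.
\end{proof}

\begin{proof}[Proof of \eqref{eqn:error}]
Take $K>\max\{1/(c\gamma^2),\,8/\gamma,\,2C\}$. The value $L=Kr\log N/d$ satisfies $50/\gamma^2\le K^2\le L\le r^2/d\le d$. If $N$ units achieved error $e^{-L}$, then \eqref{eqn:lower} and $r\ge K\log N$ would give $\log N\ge c\gamma^2K\log N$, which is false. For the upper bound, apply \eqref{eqn:upper} with $L=r\log N/(Cd)$. Its hypotheses hold because $L\ge K/C\ge2$ and $C\sqrt{dL}\le r\sqrt{C/K}\le r$.
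\end{proof}

\subsection{Proof of Theorem~\ref{thm:proper}}

The lower bound samples coordinates at dyadic rates, as in \cite{VV}. Random restrictions are also used to bound approximate sparsity by \cite{CDL}. The construction uses the lattice of subspaces, a classical example of a lattice with a large M\"obius function (\cite{Stanley}, Chapter~3).

\begin{proof}
Let $E_1,\dots,E_N$ be the complements of the subpools of $f$, and let $E_0=[d]$. All of these sets are nonempty. At the indicator vector $1_D$ of $D\subseteq[d]$, the value $f(1_D)$ is a fixed linear combination of the $\chi[D\subseteq E_j]$, while $\MAX(1_D)=\chi[D\subseteq E_0]-\chi[D=\emptyset]$.

For a real function $\mu$ on subsets of $[d]$, put $\hat\mu(E)=\sum_{D\subseteq E}\mu(D)$ and $\|\mu\|_1=\sum_D|\mu(D)|$. If $\mu(\emptyset)=1$ and $\hat\mu(E_j)=0$ for all $j$, then
\[
1=\sum_D\mu(D)(f-\MAX)(1_D)\le e^{-L}\|\mu\|_1.
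\]
The choice $\mu(D)=(-1)^{|D|}$ gives $L\le d\log2$.

To find a smaller $\mu$, put $N'=N+1$ and $\ell=\log(4N')$. Place $E_j$ in class $0$ if $|E_j|\le\ell$, and in class $i\ge1$ if $2^{i-1}\ell<|E_j|\le2^i\ell$. We claim that for each class there is a set $T$ that meets every member and satisfies
\[
\sum_{E\text{ in the class}}2^{|E\cap T|}\le32N'^3\le e^{3\ell}.
\]
For class $0$ take $T=[d]$. For class $i\ge1$, include each coordinate in $T$ independently with probability $2^{1-i}$. Some member is missed with probability at most $N'e^{-\ell}=1/4$. Each member has $\E\,2^{|E\cap T|}\le e^{2\ell}=16N'^2$, so by Markov's inequality the sum exceeds $32N'^3$ with probability at most $1/2$. This proves the claim.

For a nonempty class $i$, let $\mu_i(D)=(-1)^{|D|}$ if $D\subseteq E\cap T$ for some member $E$, and let $\mu_i(D)=0$ otherwise. Then $\mu_i(\emptyset)=1$ and $\|\mu_i\|_1\le e^{3\ell}$. For each member $E$ we have $\hat\mu_i(E)=\sum_{D\subseteq E\cap T}(-1)^{|D|}=0$.

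The convolution $(\mu*\mu')(D)=\sum_{D_1\cup D_2=D}\mu(D_1)\mu'(D_2)$ multiplies the transforms and the values at $\emptyset$, and $\|\mu*\mu'\|_1\le\|\mu\|_1\|\mu'\|_1$. Convolving the $\mu_i$ shows that $L$ is at most $3\ell$ times the number of nonempty classes. If $\ell<L$, then $\ell<d$ and there are at most $2+\log_2(d/\ell)$ such classes, so
\[
L/\ell\le6+3\log_2(d/L)+3\log_2(L/\ell).
\]
Hence $L/\ell=O(\log(2d/L))$. This bound also holds trivially if $\ell\ge L$. Since $\ell\le3\log(N+1)$, the first assertion follows.

For the second, index the coordinates by the nonzero vectors of $\mathbb F_2^k$. The lattice of subspaces has $2^{k^2/4+O(k)}$ elements, and its M\"obius function is $\omega(0,V)=(-1)^j2^{j(j-1)/2}$ when $\dim V=j$. Put
\[
\epsilon=\Big(\sum_V|\omega(0,V)|\Big)^{-1}\le2^{-k(k-1)/2},\qquad
g(V)=\chi[V=0]-\epsilon(-1)^{\dim V}.
\]
By M\"obius inversion, $g(V)=\sum_{U\supseteq V}a_U$ for coefficients with $a_0=\sum_V\omega(0,V)g(V)=0$. For $x\in[0,1]^d$ let $V_t$ be the span of $\{i:x_i>t\}$, and let $f(x)=1-\int_0^1g(V_t)\dif t$. Since $\MAX(x)=1-\int_0^1\chi[V_t=0]\dif t$, the error of $f$ is at most $\epsilon$. The integral $\int_0^1\chi[V_t\subseteq U]\dif t$ equals one if $U=\mathbb F_2^k$, and equals $1-s(x;\mathbb F_2^k\setminus U)$ otherwise. Only subspaces $U\ne0$ occur in $f$, so all of its subpools are proper.
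\end{proof}

\subsection{Proof of Theorem~\ref{thm:half}}

\begin{proof}
Choose $J\ge3$ so that $\eta:=\epsilon+5/(J+5)<1/2$. Then choose $K_0$ so that $\exp(-3K_0/(J(J+3)))\le2/(J+5)$. Both depend only on $\epsilon$. By enlarging $C_\epsilon$ we may assume that $d\ge2K_0$.

Let $f\in\calU_d(r,N)$ have error at most $\epsilon$, and put $f_1(x)=1-f((x+4)/(J+5))$. On $[-4,J+1]^d$ this function is within $\epsilon$ of
\[
f_0(x)=\frac{J+1-\MAX(x)}{J+5}\in[0,1].
\]
Since $\MAX(Z)\le1$, we have $p_{f_1}(0)\ge1-\eta$. If some $X_i\ge J-1$, then $f_0(X+Z)\le3/(J+5)$. Each coordinate has this property with probability $3q/(J(J+3))$. For $q\ge q_0:=K_0/d$, the probability that none does is therefore at most $2/(J+5)$. Hence $|p_{f_1}|\le\eta$ on $[q_0,1]$. Apply Lemma~\ref{lem:analytic} with $\Lambda=\log((1-\eta)/\eta)>0$.
\end{proof}

\section{The $L_2$ tradeoff}
\label{sec:L2}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
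For the lower bound, use Lemma~\ref{lem:direct} with $\nu$ uniform on $[3-6/q,-3]$, where $q=m/d$. Then $X_i$ is uniform on $[3-6/q,3]$. So $X_i+Z_i$ is supported on an interval of length $\ell=6/q+2\le3.5d$, and its density is at most $q/6=(1+q/3)/\ell$. The density of $X+Z$ is thus at most $(1+q/3)^d\le e^{m/3}$ times the uniform density on a cube of side $\ell$. Rescaling $f$ to that cube gives
\[
\tfrac12\,55^{-m}\le e^{m/6}\,\ell\,\|f-\MAX\|_2.
\]
Since $55e^{1/6}<65$, the first assertion follows.

For the upper bound, partition $[d]$ into $M=\lceil d/\lfloor r/m\rfloor\rceil$ nonempty blocks of size at most $r/m$. Then $m\le M\le3dm/r$. Let $k_t(x)$ be the number of blocks whose max exceeds $t$. Put $t_0=1-m/(8d)$ and
\[
f(x)=t_0+\int_{t_0}^1\sum_{j=1}^m(-1)^{j-1}\binom{k_t(x)}j\dif t.
\]
The integral of $\binom{k_t}j$ is a sum over sets of $j$ blocks. The term for one set is the positive part of its smallest block max minus $t_0$, which is a unit of order $r$. So $f$ uses at most $\sum_{j\le m}\binom Mj\le(eM/m)^m\le(9d/r)^m$ units.

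Let $k=|\{i:x_i>t_0\}|$, so that $k_t\le k$ for $t\ge t_0$. By the Bonferroni inequalities, the integrand differs from $\chi[k_t\ge1]$ by at most $\binom k{m+1}\le2^{-m-1}3^k$. For uniform $x$, $k$ is binomial with mean $m/8$, so $\E\,9^k\le e^m$. Therefore
\[
\|f-\max\{t_0,\MAX\}\|_2\le\frac m{16d}\,2^{-m}e^{m/2}\le\frac{e^{-m/16}}{2d}.
\]
Also
\[
\|\max\{t_0,\MAX\}-\MAX\|_2^2=\int_0^{t_0}2(t_0-t)\,t^d\dif t\le\frac{2e^{-m/8}}{d^2}.
\]
The triangle inequality gives $\|f-\MAX\|_2\le(\frac12+\sqrt2)e^{-m/16}/d\le2e^{-m/16}/d$.
\end{proof}

\end{document}
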